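\documentclass[10pt,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\procbox}[1]{\bigskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\bigskip}

\begin{document}

\title{Factor-2 $\ell$-center clustering in high dimensional spaces
with about $\sqrt{\ell}$ work per point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We consider the $\ell$-center and minimum-diameter $\ell$-clustering
problems for $n$ points in the Euclidean space $\mathbb{R}^d$. Kowaluk,
Lingas and Persson approximate both within $2+\epsilon$ in time
$O(n\log n(d+\ell)/\epsilon^2)$. For every fixed $\delta>0$, we lower this to
$\tilde O(n(d+\ell^{1/2+\delta})/\epsilon^2)$. The exponent of $\ell$ does not
depend on $\epsilon$. For polynomially bounded integer coordinates, we
attain the factor $2$ itself in time $\tilde O(nd\ell^{1/2+\delta})$.
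The algorithms are randomized and use no fast matrix multiplication.
They may place centers outside the input. Under the strong exponential time
hypothesis, every truly subquadratic $2$-approximation for $\ell$-center
must be allowed to do so.
\end{abstract}

\begin{keywords}
Euclidean space, $\ell$-center, minimum-diameter clustering,
locality-sensitive filters, approximation algorithm, time complexity
\end{keywords}

\section{Introduction}

Two classical ways to split a set $P$ of $n$ points into $\ell$ clusters are
to minimize the largest radius of a cluster ($\ell$-center clustering) and to
minimize the largest diameter (minimum-diameter $\ell$-clustering).
Gonzalez' farthest-point traversal approximates both objectives within $2$
and takes $O(nd\ell)$ time in $\mathbb{R}^d$ \cite{Gon85}. The threshold
method of Hochbaum and Shmoys gives the same factor \cite{HS86}. Any smaller
constant factor is NP-hard to achieve in general metrics, and already in the
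Euclidean plane neither problem can be approximated within $1.82$ unless
P$=$NP \cite{FG88}.

When $d$ and $\ell$ are large, the running time becomes the main concern.
Kowaluk, Lingas and Persson \cite[Theorem~1]{KLP25} combine Gonzalez' method
with a random projection and obtain the factor $2+\epsilon$ for both problems
in time $O(n\log n(d+\ell)/\epsilon^2)$. Two lines of work reduce the
product $n\ell$. Hashing yields $O(\alpha)$-approximations in time
$poly(d\log n)\,n\ell^{1/\alpha^2}$ \cite{EHS20,FJL25}. Approximate nets
computed by fast matrix multiplication yield the factor $2+\epsilon$ with the
exponent of $n$ equal to $2-\Omega(\sqrt\epsilon)$ \cite{AEKP17} or
$2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))$ \cite{ARWW19}. In these results,
the polynomial saving disappears as the guarantee approaches $2$.

\subsection{Our contributions}

Let $\delta>0$ be any constant. We show that both problems admit a
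$2$-approximation in time $\tilde O(nd\ell^{1/2+\delta})$ if the coordinates
are polynomially bounded integers (Theorem~\ref{theo: two}). For arbitrary
real coordinates, we obtain a $(2+\epsilon)$-approximation in time
$\tilde O(n(d+\ell^{1/2+\delta})/\epsilon^2)$ (Theorem~\ref{theo: eps}).
Thus the term $\ell$ in the main theorem of \cite{KLP25} is replaced by
nearly its square root. See Table~\ref{table: one}.

For the diameter objective, our output has the same form as in \cite{KLP25}.
For $\ell$-center, the algorithm of \cite{KLP25} is {\em conservative}, that is,
its centers are input points, whereas ours is not. Section~6 explains the
obstacle to keeping this property.

\begin{table}[t]
\begin{center}
\small
\begin{tabular}{||c|c|c|c||}\hline\hline
problem & approx. & time complexity & reference\\ \hline\hline
$\ell$-center/min-diam. & $2$ & $O(nd\ell)$ & \cite{Gon85}\\ \hline
as above, integer input & $2$ & $\tilde O(nd\ell^{1/2+\delta})$ & this paper\\ \hline\hline
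$\ell$-center & $2+\epsilon$ &
$\tilde O(nd+n^{2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))})$ & \cite{ARWW19}\\ \hline
$\ell$-center/min-diam. & $2+\epsilon$ & $O(n\log n(d+\ell)/\epsilon^2)$ & \cite{KLP25}\\ \hline
as above & $2+\epsilon$ & $\tilde O(n(d+\ell^{1/2+\delta})/\epsilon^2)$ & this paper\\ \hline\hline
\end{tabular}
\end{center}
\caption{Algorithms with guarantee close to $2$ in the Euclidean
$\mathbb{R}^d$. The entry for \cite{ARWW19} omits factors polynomial in
$1/\epsilon$ and logarithmic in the spread of the input.}
\label{table: one}
\end{table}

\subsection{Techniques}

For a trial radius, say $1$, the threshold method \cite{HS86} repeatedly
selects a remaining point as a {\em pivot} and removes all points within
distance $1$ from it. The costly part is to list these points exactly. We
show that this is cheap, except for pivots lying in unit balls that contain many
other candidates. We postpone such candidates and cover them by at most $\ell/2$
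unit balls. In the end, either we can afford these balls, or half of the
centers have been used and we continue with a halved budget.

To list the neighbors, we first lower the degrees by random pivots, as in
\cite{AEKP17,ARWW19}. We then use Gaussian filters with two thresholds
\cite{ALRW17,BDGL16,Chr17}, together with the idea of Andoni and Razenshteyn
of treating dense caps recursively \cite{AR15}. These tools were designed for
a gap between near and far distances, and we have no such gap. Its role is
taken over by two facts: the candidates do not fit in a unit ball, and no ball
of radius a little below $1/\sqrt2$ contains many points. Our main technical
contribution is a two-stage choice of the filter thresholds, with an analysis
that turns these two facts into the exponent $1/2$.

\subsection{Paper organization}

Section~2 fixes the notation and quotes three known results. Section~3 shows
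how to cover all near pairs by product sets. Section~4 derives the
$2$-approximation, and Section~5 adds dimension reduction. Final remarks follow.
Appendix~A proves an elementary inequality needed in Section~3.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $B(o,r)$ for the closed ball
with center $o$ and radius $r$. For $P\subset\mathbb{R}^d$ with $|P|=n>\ell$,
let $r^*$ be the least $r$ such that $\ell$ balls of radius $r$, centered
anywhere in $\mathbb{R}^d$, cover $P$. Let $D^*$ be the least $D$ such that
$P$ can be partitioned into $\ell$ sets of diameter at most $D$. These are the
objectives considered in \cite{KLP25}, and $r^*\le D^*\le 2r^*$. A solution
with fewer than $\ell$ clusters can be completed arbitrarily.

The notation $\tilde O$ hides factors polynomial in $\log n$ and constants
depending on $\delta$. An event holds {\em w.h.p.} if its probability is
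$1-1/poly(n)$. We use the real RAM with the floor function and with uniform and
Gaussian random numbers.

\begin{fact}\label{fact: jl}(Achlioptas \cite{Ach03})
For $n$ points in $\mathbb{R}^d$ and $\epsilon\in(0,1/2)$, one can compute in
time $O(nd\log n/\epsilon^2)$ their images in dimension $O(\log n/\epsilon^2)$
so that w.h.p. all pairwise distances are preserved within $1\pm\epsilon$.
\end{fact}

\begin{fact}\label{fact: coarse}(Filtser et al. \cite[Lemma~2.2]{FJL25})
A $poly(n)$-approximation of $r^*$ can be computed w.h.p. in time
$\tilde O(nd)$.
\end{fact}

\begin{fact}\label{fact: meb}(B\u{a}doiu and Clarkson \cite{BC03})
A ball enclosing $n$ given points in $\mathbb{R}^d$, of radius at most
$1+\epsilon$ times the minimum, can be computed in time $O(nd/\epsilon^2)$.
\end{fact}

We shall use the functions
$$\vartheta(T)=\frac{\sqrt2-\sqrt{1+T^2}}{T},\qquad
\Psi_{r,u}(z)=\Big(\sqrt{r(1+z^2)}+z\sqrt u\Big)^2-r\quad(r,u,z\ge0).$$
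On $(0,1]$, the function $\vartheta$ decreases from $\infty$ to $0$, and
$\vartheta(1/\sqrt8)=1$. The function $\Psi_{r,u}$ is nonnegative,
nondecreasing and convex.

\section{Covering near pairs by rectangles}

Two points are {\em near} if their distance is at most $1$. In this section, we
are given an integer $k\le n$ and sets $A,Q\subset\mathbb{R}^d$ of at most $n$
points each, such that
\begin{equation}\label{eq: degree}
\text{every point of $Q$ is near at most $\Delta=n/\sqrt k$ points of $Q$,
itself included.}
\end{equation}
A {\em rectangle} is a set $A'\times Q'\subseteq A\times Q$. Its {\em size} is
$|A'|+|Q'|$ and its {\em area} is $|A'||Q'|$. A {\em ball rectangle} comes with
a unit ball containing $A'$. The other rectangles are {\em plain}. We want to
cover the near pairs by rectangles of small total size, so that the plain ones
also have small total area.

Fix a sufficiently small constant $\sigma\in(0,1/100]$, and then a constant
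$\eta>0$, sufficiently small in terms of $\sigma$, with $1/\eta$ an integer. We
assume $k\ge k_0$, where $k_0$ is large enough in terms of both. Constants
hidden in $O(\sigma)$ are absolute. Those hidden in $O(\eta^j)$, $j\ne0$, depend
on $\sigma$ only, so each $O(\eta)$ term can be assumed to be at most $\sigma$.
Other hidden constants may depend on $\sigma$ and $\eta$. Put
$$R=\sigma^{-2},\qquad N=\eta^{-4},\qquad K=k^{1/N},\qquad
m=\lceil k^{\eta^3}\rceil\ge K^{1/\eta}.$$

\subsection{The construction}

We build a forest. A node $v$ has a nonempty rectangle $A_v\times Q_v$, an
origin $o$ with $A_v\cup Q_v\subset B(o,R+1)$, and a linear subspace $U$. Let
$\Pi$ be the orthogonal projection on $U$. The {\em residual} of a point $p$ is
$\tilde p=(p-o)-\Pi(p-o)$.

Every node is {\em uniform}: any two points $p,p'$ on the same side of its
rectangle satisfy $\|\Pi(p-p')\|\le\eta^3$ and
$\big|\|\tilde p\|^2-\|\tilde p'\|^2\big|\le\eta^3$. The dimension of $U$ will
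be $O(\eta^{-2})$. So rounding to a grid splits each side of any rectangle into
$O(1)$ classes, and thereby partitions the rectangle into $O(1)$ uniform ones.
We call this {\em refining}. Empty rectangles are always dropped.

For a pair $(p,x)\in A_v\times Q_v$, define
$$a=\|\tilde p\|^2+\sigma,\qquad b=\|\tilde x\|^2+\eta^2,\qquad
e=\|p-x\|^2-1+4\eta^2,$$
$$c'=\langle\tilde p,\tilde x\rangle,\qquad c=c'+\frac e2,\qquad
\beta=\frac{c'}{\sqrt{ab}},\qquad \alpha=\frac{c}{\sqrt{ab}},\qquad
V=a-\frac{c^2}b,$$
and, if $V>0$,
$$T=\frac{c}{\sqrt{bV}}=\frac{\alpha}{\sqrt{1-\alpha^2}},\qquad
Z=\frac{e}{2\sqrt{bV}}=\frac{\alpha-\beta}{\sqrt{1-\alpha^2}}.$$
Thus $\beta$ is the inner product of the unit vectors
$\hat p=(\tilde p,\sqrt\sigma,0)/\sqrt a$ and $\hat x=(\tilde x,0,\eta)/\sqrt b$
in $\mathbb{R}^{d+2}$, and $\alpha$ is roughly the least value of $\beta$ that a
near pair in $v$ can have. Note that $e$ does not depend on the node. The pair
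is {\em orthogonal} at $v$ if $|\beta|\le\eta$. We fix one pair of $v$
arbitrarily and denote its values by $\alpha_v,V_v,T_v$.

A {\em filter step with parameters $(r,u)$}, applied at $v$ to
$A_0\times Q_v$ for some $A_0\subseteq A_v$, works as follows. Put
$$S=\sqrt{1+T_v^2},\qquad \lambda_A=S\sqrt r+T_v\sqrt u,\qquad
\lambda_Q=T_v\sqrt r+S\sqrt u,$$
so that $\lambda_A^2+u=\lambda_Q^2+r$. Draw $\lceil K^{\lambda_Q^2+r}\rceil$
independent standard Gaussian vectors $g\in\mathbb{R}^{d+2}$. Each gives a
child of $v$ with the same $o$ and $U$ and with the rectangle
$$\{p\in A_0:\langle g,\hat p\rangle\ge\lambda_A\sqrt{2\ln K}\}\times
\{x\in Q_v:\langle g,\hat x\rangle\ge\lambda_Q\sqrt{2\ln K}\}.$$

Along each path from a root, the filter steps obey the following
{\em schedule}.
\begin{description}
\item[Stage I.] As long as fewer than $N$ filter steps have been made and the
node $v$ making the next one has $T_v>1/\sqrt8$, use the parameters
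$(1/2,t^2/2)$, where $t=\max\{0,\vartheta(T_v)\}<1$.
\item[Stage II.] Once this condition fails, let $r_1$ and $u_1$ be the sums of
the first and of the second parameters used so far, divided by $N$. Make $N$
further filter steps, all with the parameters
$(r_2,u_2)=(1/2-r_1,\,1/2-u_1)$. Then the schedule is {\em complete}.
\end{description}

\procbox{
{\bf procedure} $SPLIT(v)$
\begin{enumerate}
\item Pick $p_0\in A_v$. If $A_v\subset B(o+\Pi(p_0-o),1)$, output
$A_v\times Q_v$ as a ball rectangle and return.
\item If $V_v<\sigma/2$, return. Otherwise call $v$ {\em active}.
\item Sample $x_1,\dots,x_m\in Q_v$ uniformly and independently. Put each
$p\in A_v$ in $A_j$, for the least $j$ such that $(p,x_j)$ is not orthogonal,
or in $A_0$ if there is no such $j$.
\item ({\em Projection step.}) For each $j\ge1$, refine $A_j\times Q_v$ with
respect to the subspace $U+\mathbb{R}\tilde x_j$, and make the resulting
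nodes children of $v$.
\item If the schedule is complete, output $A_0\times Q_v$ as a plain
rectangle. Otherwise apply the next filter step to $A_0\times Q_v$.
\item Call $SPLIT$ on all children of $v$.
\end{enumerate}}

\procbox{
{\bf procedure} $RECTANGLES(A,Q,k)$\par
\noindent{\em Input}: Sets $A,Q$ and an integer $k\ge k_0$ satisfying
(\ref{eq: degree}).\par
\noindent{\em Output}: A family of plain rectangles and ball rectangles.
\begin{enumerate}
\item Group the points by the values of $\lceil\ln k\rceil$ independent
functions $p\mapsto\lfloor\sigma\langle g,p\rangle+\zeta\rfloor$, where $g$ is
standard Gaussian and $\zeta$ is uniform in $[0,1]$ (cf.\ \cite{DIIM04}).
\item For each group, consisting of $\emptyset\ne A'\subseteq A$ and
$Q'\subseteq Q$, choose $o\in A'$ uniformly at random. Output the plain
rectangle $A'\times(Q'\setminus B(o,R))$. Refine
$(A'\cap B(o,R+1))\times(Q'\cap B(o,R))$ with $U=\{0\}$, and call $SPLIT$ on
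the resulting roots.
\end{enumerate}}

\subsection{Basic properties}

\begin{lemma}\label{lem: basic}
Step 2 of $SPLIT$ never discards a near pair. All pairs of an active node $v$
satisfy $a\ge1+\sigma-2\eta^3\ge 1$, $c>0$, $V>0$,
$\alpha=\alpha_v\pm O(\eta)$ and $T=T_v\pm O(\eta)$, and their $\alpha$ and
$|\beta|$ are bounded away from $1$ in terms of $\sigma$ only. Every path
contains $O(\eta^{-2})$ projection steps.
\end{lemma}
\begin{proof}
If the test in Step 1 fails, some $p\in A_v$ has $\|\tilde p\|^2>1-\eta^6$, so
all have $\|\tilde p\|^2\ge1-2\eta^3$. Hence
$$2c=\|\Pi(p-x)\|^2+\|\tilde p\|^2+\|\tilde x\|^2-1+4\eta^2>0.$$
By uniformity, $a$ and $c$ vary by $O(\eta^3)$ over the pairs of $v$, and
$b\ge\eta^2$ varies by a factor of at most $1+\eta$. Also $a\le(R+2)^2$. So if
some pair has $V\ge0$, then $c/\sqrt b$, $V$ and $\alpha$ vary by $O(\eta)$.
A near pair has $e\le4\eta^2$, hence $c/\sqrt b\le\|\tilde p\|+2\eta$ and
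$V\ge\sigma-O(\eta)$. Thus its node is active. In an active node,
$1-\alpha^2=V/a\ge\sigma/(3a)$ and $1-\beta^2\ge\sigma/a$, which also gives
the claim on $T$.

For $p\in A_j$, $j\ge 1$, we have
$|\langle\tilde p,\tilde x_j\rangle|>\eta\|\tilde x_j\|$. So the projection
step lowers $\|\tilde p\|^2$ by at least $\eta^2$. Initially
$\|\tilde p\|^2\le(R+1)^2$. \qed
\end{proof}

\begin{lemma}\label{lem: filter}
Consider a filter step with parameters $(r,u)$ and a pair
$(p,x)\in A_0\times Q_v$.
\begin{enumerate}
\item[(a)] In expectation, at most $2K^u$ of the resulting children contain
$p$, and at most $2K^r$ contain $x$.
\item[(b)] If the pair is near, some child contains it with probability at
least $K^{-O(\eta)}$.
\item[(c)] The expected number of children containing the pair is at most
$K^{-\Psi_{r,u}(Z)+O(\eta)}$ if $e\ge0$, and at most
$K^{-\Psi_{r,u}(T_v)+O(\eta)}$ if the pair is orthogonal.
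\end{enumerate}
\end{lemma}
\begin{proof}
A standard Gaussian exceeds $\lambda\sqrt{2\ln K}$, $\lambda\ge0$, with
probability at most $K^{-\lambda^2}$. This gives (a).

Let $\pi(\beta)$ be the probability that one vector $g$ accepts both points,
and put
$$J(\beta)=\lambda_Q^2+\frac{(\lambda_A-\beta\lambda_Q)^2}{1-\beta^2}.$$
We have $\lambda_A-\alpha_v\lambda_Q=\sqrt r/S$ and
$\lambda_Q-\alpha_v\lambda_A=\sqrt u/S$. In particular,
$J(\alpha_v)=\lambda_Q^2+r$.

Integrating the bivariate normal density over the unit square at the corner of
the accepted quadrant gives $\pi(\beta)\ge K^{-J(\beta)-o(1)}$ as
$k\to\infty$. A near pair has $\beta\ge\alpha-2\eta\ge\alpha_v-O(\eta)$, and
$\pi$ is nondecreasing by Slepian's inequality. Hence
$\pi(\beta)\ge K^{-J(\alpha_v)-O(\eta)}$, and (b) follows by independence.

Part (c) is trivial if $r=u=0$, so assume otherwise. In both cases of (c),
$\beta_0=\min\{\beta,\alpha_v\}$ is within $O(\eta)$ of $\beta$. Apply the
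Gaussian tail bound to the combination of $\langle g,\hat p\rangle$ and
$\langle g,\hat x\rangle$ with the nonnegative coefficients
$\lambda_A-\beta_0\lambda_Q$ and $\lambda_Q-\beta_0\lambda_A$. At correlation
$\beta_0$ this gives $K^{-J(\beta_0)}$, and passing to $\beta$ changes the
variance by a factor $1+O(\eta)$. So $\pi(\beta)\le K^{-J(\beta_0)+O(\eta)}$.

Put $z=S(\alpha_v-\beta_0)\ge0$ and $q=S^2(1-\beta_0^2)=1+2T_vz-z^2$. Then
$q\le S^2$ and $(1+T_vz)^2-q(1+z^2)=z^2(T_v-z)^2\ge0$. Therefore
$$J(\beta_0)-J(\alpha_v)=\frac{\big((1+T_vz)\sqrt r+Sz\sqrt u\big)^2}{q}-r
\ge\Psi_{r,u}(z).$$
Finally, $z=Z\pm O(\eta)$ if $e\ge0$, and $z=T_v\pm O(\eta)$ if the pair is
orthogonal. \qed
\end{proof}

Let $r(v)$ and $u(v)$ be the sums of the first and of the second parameters of
the filter steps on the path to $v$, divided by $N$. Both are at most $1/2$.

\begin{lemma}\label{lem: size}
Summing over all nodes, we have
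$\mathbf{E}\sum_vk^{-u(v)}|A_v|=O(|A|)$ and
$\mathbf{E}\sum_v(|A_v|+|Q_v|)\le nk^{1/2+O(\eta)}$.
\end{lemma}
\begin{proof}
Consider either of the quantities $k^{-u(v)}|A_v|$ and
$k^{-r(v)}m^{-\dim U}|Q_v|$. By Lemma~\ref{lem: filter}(a), its expected sum
over the children of $v$ is $O(1)$ times its value at $v$. The depth is $O(1)$,
and $m^{\dim U}\le k^{O(\eta)}$ by Lemma~\ref{lem: basic}. \qed
\end{proof}

Call a pair $(p,x)$ of $v$ {\em narrow} if
$\min_\lambda\|\tilde x-\lambda\tilde p\|^2\le1/2-\sigma$.

\begin{lemma}\label{lem: narrow}
In any node $v$, each $p\in A_v$ belongs to $O(\Delta)$ narrow pairs.
\end{lemma}
\begin{proof}
Group the partners $x$ of $p$ by their coordinate in the direction $\tilde p$,
using $O(1)$ intervals of length $\sigma$. By uniformity, each group lies in a
ball of squared radius $1/2-\sigma+\sigma^2+\eta^6\le(1-\sigma)/2$. The expected
squared distance between two independent uniform points of the group is thus at
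most $1-\sigma$. By Markov's inequality, they are near with probability at least
$\sigma$. By (\ref{eq: degree}), the group has at most $\Delta/\sigma$ points.
\qed
\end{proof}

\subsection{The area of the plain rectangles}

A {\em trace} consists of a node at which $SPLIT$ outputs a plain rectangle,
together with a pair of this rectangle that is orthogonal at this node. We
follow the pair along the path from the root, on which all nodes are active.
Let $\bar T$ and $\bar Z$ be the averages of its values $T$ and $Z$ over the $N$
nodes making the steps of Stage II on this path, and write
$\Psi=\Psi_{r_2,u_2}$. The next lemma is the core of the analysis.

\begin{lemma}\label{lem: three}
Every trace has $e\ge0$ and satisfies at least one of the following.
\begin{enumerate}
\item[(i)] $\Psi(\bar T)\ge r_2$.
\item[(ii)] $\Psi(\bar Z)\ge r_2$.
\item[(iii)] The pair is narrow at the node making the first step of Stage II,
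and the first node $v_0$ at which it is narrow has
$u(v_0)\le\Psi(\bar Z)+O(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\em Invariants of the path.} Put $h=1+\sigma-3\eta^2$ and $V'=a-c'^2/b$. Then
$$V'=\min_\lambda\big(\|\tilde p-\lambda\tilde x\|^2+\sigma+\lambda^2\eta^2\big),
\quad
V=\min_\lambda\big(\|\tilde p-\lambda\tilde x\|^2+\sigma+\lambda^2\eta^2-\lambda e\big).$$
Since $U$ only grows, $V$ and $V'$ are nonincreasing along the path. At its last
node, $V'=a(1-\beta^2)\ge(1+\sigma-2\eta^3)(1-\eta^2)\ge h$. So $V'\ge h$ on the
whole path. On the other hand, at every node,
\begin{equation}\label{eq: h}
V+\big(\sqrt b-c/\sqrt b\big)^2=a+b-2c=\|\tilde p-\tilde x\|^2+\sigma+\eta^2-e\le h.
\end{equation}
As $a+b-2c'\ge V'\ge h$, we get $e\ge0$, and so $Z\ge0$.

Define $w\ge0$ by $h/V=1+w^2$. Both $w$ and $e/V$ are nondecreasing along the
path. Since $1+w^2\le V'/V=1+2TZ-Z^2$, we have $Z\le2T$ and
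\begin{equation}\label{eq: w}
w\le W(T,Z):=\sqrt{Z(2T-Z)}\le T.
\end{equation}
Dividing (\ref{eq: h}) by $V$, and using $e/V=2Z\sqrt{b/V}$, we obtain
\begin{equation}\label{eq: be}
\sqrt{b/V}\le T+w,\qquad e/V\le2Z\big(T+W(T,Z)\big)=\big(W(T,Z)+Z\big)^2.
\end{equation}

\smallskip\noindent{\em Stage II.}
Suppose that (i) and (ii) fail. Then $r_2>0$, so Stage II starts at a node $v$
with $T_v\le1/\sqrt8$. At this node, (\ref{eq: w}) and (\ref{eq: be}) give
$$\frac bh\le\frac{(T+w)^2}{1+w^2}\le\frac{4T^2}{1+T^2}\le\frac49+O(\eta).$$
Hence $\|\tilde x\|^2\le1/2-\sigma$, and the pair is narrow there.

If Stage I is empty, then $u(v_0)=0$ and we are done. Otherwise $u_1<r_1$, so
$\theta=\sqrt{u_2/r_2}>1$. Define $Y\in(0,1/\sqrt8)$ by $\vartheta(Y)=\theta$.
Then $\Psi(Y)=r_2$, so $\bar T<Y$ and $\bar Z<Y$. Put $W=W(Y,\bar Z)$ and
$G=W+\bar Z$. The function $W(T,Z)$ is concave on the cone $0\le Z\le2T$, being
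the geometric mean of two linear functions, and it is nondecreasing in $T$.
Average (\ref{eq: w}) and the square root of the second inequality in
(\ref{eq: be}) over Stage II. By the monotonicity of $w$ and $e/V$, every node
preceding $v_0$ satisfies
\begin{equation}\label{eq: WG}
w\le W\le1/\sqrt8,\qquad e/V\le G^2\le1/2.
\end{equation}

\smallskip\noindent{\em Stage I.}
Consider a filter step of the path made at a node $v$ preceding $v_0$. It
belongs to Stage I and contributes $t^2/(2N)$ to $u(v_0)$. Assume $t>0$, so
that $1/\sqrt8<T_v<1$. The pair is not narrow at $v$, whence
$$b-c'^2/a>1/2-\sigma\ge h(1/2-2\sigma).$$
We have $ab-c'^2\le bV+ec$, $a=V(1+T^2)$ and $c/V=T\sqrt{b/V}$. Multiplying the
last display by $2a/V^2$ and using (\ref{eq: be}), we get
$$(1-4\sigma)(1+T^2)(1+w^2)\le2(T+w)^2+2(e/V)\,T(T+w).$$
Now $(1+T^2)(1+w^2)-2(T+w)^2=(1-T^2)(1-w^2)-4Tw$. Divide by $T$, replace $T$ by
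$T_v=T\pm O(\eta)$, and apply (\ref{eq: WG}). This gives
$$(1/T_v-T_v)(1-W^2)\le4W+2G^2(T_v+W)+O(\sigma).$$
By Lemma~\ref{lem: ineq} in Appendix~A, applied with $Z=\bar Z$ and $T=T_v$,
either $t^2=O(\sigma)$ or
$$t^2(\theta^2-1)\le(1-t^2)\,\Psi(\bar Z)/r_2.$$
Steps of the first kind contribute $O(\sigma)$ to $u(v_0)$ in total. The sum of
$(1-t^2)/(2N)$ over all of Stage I is $r_1-u_1=u_2-r_2=r_2(\theta^2-1)$. So
steps of the second kind contribute at most $\Psi(\bar Z)$. This proves (iii).
\qed
\end{proof}

\begin{lemma}\label{lem: rect}
The output of $RECTANGLES(A,Q,k)$ covers each near pair of $A\times Q$ with
probability at least $k^{-O(\sigma)}$. In expectation, its total size is at
most $nk^{1/2+O(\sigma)}$, the total area of its plain rectangles is at most
$|A|\Delta k^{O(\sigma)}$, and the running time is
$\tilde O(ndk^{1/2+O(\sigma)})$.
\end{lemma}
\begin{proof}
One function in Step 1 separates a near pair with probability at most $\sigma$.
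It keeps together a pair at distance more than $R$ with probability at most
$\Pr[|\mathcal N(0,1)|\le\sigma]\le\sigma$. So a near pair stays in one group
with probability $k^{-O(\sigma)}$, and a pair at distance more than $R$ with
probability at most $1/k$. The first claim now follows from
Lemmata~\ref{lem: basic} and \ref{lem: filter}(b), as a path has at most $2N$
filter steps.

For small $\eta$, any power of $K$ with exponent bounded in terms of $\sigma$ is
at most $m$. So a filter step draws at most $m$ vectors, and a node takes time
$\tilde O(dm(|A_v|+|Q_v|))$. Lemma~\ref{lem: size} gives the bounds on size and
time.

The expected area of a rectangle output directly in Step 2 equals the number of
pairs of its group at distance more than $R$. These rectangles thus contribute
at most $|A|n/k$. It remains to consider those output by $SPLIT$.

We count the traces of each type from Lemma~\ref{lem: three} by giving weights to
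{\em occurrences}, that is, to pairs in nodes. A projection step passes the
weight of an occurrence on unchanged. It creates no copies of a pair, because
$A_0,\dots,A_m$ partition $A_v$. In each of the three weightings below, the
expected weight passed to the children of a node is at most $K^{O(\eta)}$ times
the weight in the node. The depth is at most $3N$. So the expected total weight
in the forest is at most $k^{O(\eta)}$ times the expected weight introduced.

{\em Type (i).} Give weight $1$ to each occurrence in a root, at most $|A|n$ in
total. Let a filter step at $v$ multiply weights by $K^{\Psi_{r,u}(T_v)}$. Then
all occurrences in a node have equal weights. Lemma~\ref{lem: filter}(c)
handles the orthogonal pairs. If $p$ is not orthogonal to a fraction $f_p$ of
$Q_v$, then $p\in A_0$ with probability $(1-f_p)^m$. As $f_p(1-f_p)^m\le1/m$,
the expected number of non-orthogonal pairs in $A_0\times Q_v$ is at most
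$|A_v||Q_v|/m$. In expectation, each passes on at most
$2K^{r+\Psi_{r,u}(T_v)}\le m$ times its weight, as required.

In Stage I, the choice of $t$ gives $\Psi_{1/2,t^2/2}(T_v)\ge1/2$. By the
convexity of $\Psi$, a trace of type (i) has weight at least
$k^{r_1+\Psi(\bar T)-O(\eta)}\ge k^{1/2-O(\eta)}$. The expected number of such
traces is therefore at most $|A|\Delta k^{O(\eta)}$. Since all weights are at
least $1$, we also get
\begin{equation}\label{eq: all}
\mathbf{E}\sum_v|A_v||Q_v|\le|A|nk^{O(\eta)}.
\end{equation}

{\em Type (ii).} Use the same weights in Stage I. Let a step of Stage II
multiply the weight of an occurrence by $K^{\Psi(Z)}$ if $e\ge0$, and by $0$
otherwise. Lemma~\ref{lem: filter}(c) applies to each occurrence separately. A
trace of type (ii) has weight at least $k^{r_1+\Psi(\bar Z)}\ge k^{1/2}$, and we
get the same bound.

{\em Type (iii).} Consider only pairs with $e\ge0$. Introduce the weight
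$k^{-u(v)}$ on a narrow occurrence in $v$ if the pair is narrow at no proper
ancestor of $v$. By Lemmata~\ref{lem: size} and \ref{lem: narrow}, the expected
weight introduced is $O(|A|\Delta)$. Let every subsequent filter step multiply
the weight by $K^{\Psi_{r,u}(Z)}\ge1$, which Lemma~\ref{lem: filter}(c) again
permits. A trace of type (iii) has weight at least
$k^{-u(v_0)+\Psi(\bar Z)}\ge k^{-O(\sigma)}$. The expected number of such traces
is thus at most $|A|\Delta k^{O(\sigma)}$.

Finally, consider a plain rectangle $A_0\times Q_v$. The points $p\in A_0$ with
$f_p\le1/2$ account for an area at most twice the number of its traces. A point
with $f_p>1/2$ enters $A_0$ with probability at most $2^{-m}\le1/k$. By
(\ref{eq: all}), such points contribute at most $|A|\Delta$ to the expected total
area. \qed
\end{proof}

\section{Fast $2$-approximation for $\ell$-center clustering}

The next procedure tests the radius $1$. It maintains a set $I$ of pivots and a
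set $Q$ of unassigned points. To {\em select} $p\in Q$ {\em using} a list of
points means the following. Add $p$ to $I$. Assign to $p$ the point $p$ itself
and all listed points of $Q$ that are near $p$. Delete the assigned points from
$Q$ and from the current candidate set $A$. The procedure returns NO as soon as
$|I|=\ell+1$. Otherwise, as soon as $Q=\emptyset$, it returns the unit balls
around $I$.

\procbox{
{\bf procedure} $COVER(\ell,P)$\par
\noindent{\em Input}: A set $P$ of $n$ points in $\mathbb{R}^d$ and a positive
integer $\ell<n$.\par
\noindent{\em Output}: NO, or at most $\ell$ unit balls and an assignment of each
point of $P$ to a ball containing it.
\begin{enumerate}
\item Set $Q=P$, $I=\emptyset$ and $L=\lfloor\log_2n\rfloor+1$.
\item ({\em Start of a phase.}) Set $k=\ell-|I|$. If $k<k_0$, select arbitrary
points using $Q$ until the procedure returns.
\item $\Theta(\sqrt k\log n)$ times, select a uniformly random point of $Q$
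using $Q$.
\item Set $A=Q$ and $\mathcal B=\emptyset$. While $A\ne\emptyset$, perform the
following {\em round}.
\begin{enumerate}
\item Set $n_A=|A|$. Let $\mathcal F$ consist of the rectangles from
$k^{\Theta(\sigma)}\cdot\Theta(\log n)$ independent runs of
$RECTANGLES(A,Q,k)$.
\item Scan the ball rectangles $A'\times Q'$ of $\mathcal F$. If currently
$|A'\cap A|\ge2Ln_A/k$, add the ball to $\mathcal B$, {\em reserve} the points of
$A'\cap A$ for it, and delete them from $A$ but not from $Q$.
\item Let the {\em load} of $p\in A$ be the sum of $|Q'|$ over all
$A'\times Q'\in\mathcal F$ with $p\in A'$. While $|A|>n_A/2$, select a point of
$A$ of least load using the corresponding sets $Q'$.
\end{enumerate}
\item If $|I|+|\mathcal B|\le\ell$, assign each point of $Q$ to the ball for
which it is reserved, and return $\mathcal B$ and the unit balls around $I$.
Otherwise cancel the reservations and go to Step 2.
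\end{enumerate}}

\begin{lemma}\label{lem: cover}
For every fixed $\delta>0$, there is an algorithm running in time
$\tilde O(nd\ell^{1/2+\delta})$ that, given $P$, $\ell$ and $D>0$, w.h.p. either
assigns the points of $P$ to at most $\ell$ balls of radius $D$ containing them,
or correctly reports that $D^*>D$.
\end{lemma}
\begin{proof}
Scale so that $D=1$ and run $COVER(\ell,P)$. Each round halves $|A|$, so a phase
has at most $L$ rounds. A round adds at most $k/(2L)$ balls, so
$|\mathcal B|\le k/2$. If Step 5 does not return, then $\ell-|I|<k/2$. Hence
there are $O(\log n)$ phases. In Step 5 every point of $Q$ is reserved, so a
returned cover is always valid.

As long as a point of $Q$ is near more than $n/\sqrt k$ points of $Q$, each
selection in Step 3 removes it with probability at least $1/\sqrt k$. So w.h.p.
(\ref{eq: degree}) holds after Step 3, and it remains true as $Q$ shrinks. By
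Lemma~\ref{lem: rect}, with suitable constants in Step 4(a), w.h.p. every family
$\mathcal F$ covers all near pairs of $A\times Q$. Then each selection deletes
all points of $Q$ near the pivot, and the pivots are pairwise more than $1$
apart. If there are $\ell+1$ of them, two share a cluster in any
$\ell$-clustering, so $D^*>1$.

Consider a round in which (\ref{eq: degree}) holds. By Lemma~\ref{lem: rect},
Steps 4(a) and 4(b) and the computation of the loads take expected time
$\tilde O(ndk^{1/2+O(\sigma)})$. After Step 4(b), each ball rectangle contains
fewer than $2Ln_A/k$ points of $A$ in its first side. So the sum $\Lambda$ of all
loads is at most the total area of the plain rectangles plus $2Ln_A/k$ times the
total size of $\mathcal F$. By Lemma~\ref{lem: rect},
$$\mathbf{E}\Lambda=\tilde O\big(n_A\,n\,k^{-1/2+O(\sigma)}\big).$$
Each point selected in Step 4(c) has load at most $2\Lambda/n_A$, and at most
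$k+1$ points are selected. So this step also takes expected time
$\tilde O(ndk^{1/2+O(\sigma)})$. Steps 2 and 3 take time
$\tilde O(nd\sqrt\ell)$.

Choose $\sigma$ so that the $O(\sigma)$ terms are at most $\delta$. To get a
worst-case time bound, abort a run that exceeds four times the resulting bound
on the expected time, and make up to $\Theta(\log n)$ independent runs. \qed
\end{proof}

\begin{theorem}\label{theo: two}
Fix $\delta>0$. Let $P$ be a set of $n$ points in $\mathbb{R}^d$ and let
$\ell<n$.
\begin{enumerate}
\item If all coordinates are integers of absolute value at most $M$, then
$2$-approximate solutions to the $\ell$-center and minimum-diameter
$\ell$-clustering problems for $P$ can be found w.h.p. in time
$\tilde O(nd\ell^{1/2+\delta}\log(2dM))$.
\item For arbitrary coordinates and $\epsilon\in(0,1/2)$,
$(2+\epsilon)$-approximate solutions to both problems can be found w.h.p. in
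time $\tilde O(nd\ell^{1/2+\delta}\log(1/\epsilon))$.
\end{enumerate}
Here $\tilde O$ also hides a factor $\log\log(4dM)$ or $\log\log(2/\epsilon)$,
respectively.
\end{theorem}
\begin{proof}
We may assume that $P$ has more than $\ell$ distinct points, so $D^*>0$. We
perform a binary search with Lemma~\ref{lem: cover}, maintaining a number
$D_0<D^*$ and a cover by at most $\ell$ balls of radius $D_1$. A returned cover
is always valid, so repeating each test logarithmically often in the number of
tests makes all of them correct w.h.p.

In the first case, search over the integer values of $D^2$ in $[0,4dM^2]$ until
$D_1^2=D_0^2+1$. Since $(D^*)^2$ is an integer, $D_1\le D^*$. In the second case,
Fact~\ref{fact: coarse} gives initial values of ratio $poly(n)$. After
$O(\log(n/\epsilon))$ tests we have
$D_1\le(1+\epsilon/2)D_0\le(1+\epsilon/2)D^*$.

The final clusters have radius at most $D_1$ and diameter at most $2D_1$. As
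$D^*\le2r^*$, both guarantees follow. \qed
\end{proof}

\section{Faster $(2+\epsilon)$-approximation in high dimension}

As in \cite{KLP25}, a random projection separates $d$ from $\ell$ in the running
time. Since our centers need not be images of input points, we carry back the
clusters and recompute their centers.

\begin{theorem}\label{theo: eps}
Fix $\delta>0$. Let $P$ be a set of $n$ points in $\mathbb{R}^d$, let $\ell<n$,
and let $\epsilon\in(0,1/2)$. Then $(2+\epsilon)$-approximate solutions to the
$\ell$-center and minimum-diameter $\ell$-clustering problems for $P$ can be
found w.h.p. in time $\tilde O(n(d+\ell^{1/2+\delta})/\epsilon^2)$.
\end{theorem}
\begin{proof}
If $\epsilon<1/n$, Gonzalez' algorithm is fast enough, so assume
$\epsilon\ge1/n$. Put $\epsilon'=\epsilon/20$ and apply Fact~\ref{fact: jl} with
$\epsilon'$. Run the search from the proof of Theorem~\ref{theo: two} on the
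images. It partitions $P$ into at most $\ell$ clusters whose images lie in balls
of radius $(1+\epsilon')^2D^*$.

By the minimax theorem, the squared radius of the smallest ball enclosing a
finite set $X$ is
$$\max_\omega\min_z\sum_{x\in X}\omega_x\|x-z\|^2=
\max_\omega\frac12\sum_{x,y\in X}\omega_x\omega_y\|x-y\|^2,$$
where $\omega$ ranges over the probability distributions on $X$. So in
$\mathbb{R}^d$ each cluster has radius at most
$(1+\epsilon')^2D^*/(1-\epsilon')$. By Fact~\ref{fact: meb}, we can enclose all
clusters in balls of radius
$(1+\epsilon')^3D^*/(1-\epsilon')\le(1+\epsilon/2)D^*$ in total time
$O(nd/\epsilon^2)$. Both guarantees follow as before. The search runs in
dimension $O(\log n/\epsilon^2)$, which gives the time bound. \qed
\end{proof}

\section{Final remarks}

For $\ell=n-1$, the value $r^*$ is half of the smallest distance in $P$. A
conservative $2$-approximation must then omit a point of a closest pair, and the
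pair can be recovered in $O(nd)$ time. Karthik and Manurangsi \cite{KM19} showed
that, under the strong exponential time hypothesis, for no fixed $\gamma>0$ can a
closest pair of 0-1 vectors in polylogarithmic dimension be found in time
$O(n^{2-\gamma})$. So, under the randomized form of the hypothesis,
Theorem~\ref{theo: two} has no conservative analogue. In the same way, a
conservative analogue of Theorem~\ref{theo: eps} would find a
$(1+\epsilon)$-approximate closest pair in time $\tilde O(nd+n^{3/2+\delta})$ for
every fixed $\epsilon$.

Our constants grow very fast as $\delta$ decreases, so the improvement is an
asymptotic one. The method uses Euclidean balls with arbitrary centers and does
not cover the Hamming variant in \cite[Theorem~2]{KLP25}. We also leave open
whether the exponent $1/2$ can be lowered.

{\small
\begin{thebibliography}{99}
\bibitem{Ach03} D. Achlioptas. Database-friendly random projections:
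Johnson--Lindenstrauss with binary coins. {\em J. Comput. Syst. Sci.} 66, 2003.
\bibitem{ALRW17} A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal
hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.
\bibitem{AR15} A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for
approximate near neighbors. STOC 2015.
\bibitem{AEKP17} G. Avarikioti, I. Z. Emiris, L. Kavouras, I. Psarros.
High-dimensional approximate $r$-nets. SODA 2017. arXiv:1607.04755.
\bibitem{ARWW19} G. Avarikioti, A. Ryser, Y. Wang, R. Wattenhofer. High
dimensional clustering with $r$-nets. AAAI 2019. arXiv:1811.02288.
\bibitem{BC03} M. B\u{a}doiu, K. L. Clarkson. Smaller core-sets for balls.
SODA 2003.
\bibitem{BDGL16} A. Becker, L. Ducas, N. Gama, T. Laarhoven. New directions in
nearest neighbor searching with applications to lattice sieving. SODA 2016.
\bibitem{Chr17} T. Christiani. A framework for similarity search with space-time
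tradeoffs using locality-sensitive filtering. SODA 2017.
\bibitem{DIIM04} M. Datar, N. Immorlica, P. Indyk, V. Mirrokni.
Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG 2004.
\bibitem{EHS20} D. Eppstein, S. Har-Peled, A. Sidiropoulos. Approximate greedy
clustering and distance selection for graph metrics. {\em J. Comput. Geom.} 11,
2020.
\bibitem{FG88} T. Feder, D. Greene. Optimal algorithms for approximate
clustering. STOC 1988.
\bibitem{FJL25} A. Filtser, S. H.-C. Jiang, Y. Li, A. M. Naredla, I. Psarros,
Q. Yang, Q. Zhang. Faster approximation algorithms for $k$-center via data
reduction. arXiv:2502.05888, 2025.
\bibitem{Gon85} T. F. Gonzalez. Clustering to minimize the maximum intercluster
distance. {\em Theor. Comput. Sci.} 38, 1985.
\bibitem{HS86} D. S. Hochbaum, D. B. Shmoys. A unified approach to approximation
algorithms for bottleneck problems. {\em J. ACM} 33, 1986.
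\bibitem{KM19} Karthik C. S., P. Manurangsi. On closest pair in Euclidean
metric: monochromatic is as hard as bichromatic. ITCS 2019. arXiv:1812.00901.
\bibitem{KLP25} M. Kowaluk, A. Lingas, M. Persson. Fast approximate
$\ell$-center clustering in high dimensional spaces. arXiv:2512.03304, 2025.
\end{thebibliography}}

\appendix
\section{The inequality used in Lemma~\ref{lem: three}}

All symbols in this appendix are local and denote real numbers, except for the
functions $\vartheta$ and $F$.

\begin{lemma}\label{lem: ineq}
Let $0<Y\le1/\sqrt8$ and $0\le Z\le Y$. Put
$$\theta=\vartheta(Y),\quad W=\sqrt{2YZ-Z^2},\quad G=W+Z,\quad
g=\big(\sqrt{1+Z^2}+\theta Z\big)^2-1.$$
Let $1/\sqrt8<T<1$, $t=\vartheta(T)$ and $0\le\xi\le1$, and suppose that
\begin{equation}\label{eq: hyp}
(1/T-T)(1-W^2)-4W-2G^2(T+W)\le\xi.
\end{equation}
Then $t^2(\theta^2-1)\le g(1-t^2)$ or $t^2\le C\xi$, where $C$ is an absolute
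constant.
\end{lemma}
\begin{proof}
Put $s=t/\sqrt2$. The relation $t=\vartheta(T)$ gives
$$1/T=2s+\sqrt{1+2s^2},\qquad 1/T-T=4s-2s^2T\ge2s.$$
So the left side of (\ref{eq: hyp}) is an increasing function $F(s)$ of $s$, and
(\ref{eq: hyp}) implies $t=O(W+\xi)$. This settles the case $Z=0$. For $Z>0$,
define
$$\tau=\frac ZW,\quad x=\sqrt8\,Y,\quad\nu=\frac{2\tau}{1+\tau^2},\quad
\lambda=\frac{\tau(1+\tau)}{1+\tau^2},\quad y=\sqrt2\,G.$$
From $2YZ=W^2+Z^2$ we get $W=\nu Y$ and $y=\lambda x$. All five numbers lie in
$(0,1]$. Let $s_0=W(1+y)\le1/\sqrt2$. We shall prove that
\begin{equation}\label{eq: AB}
\text{(A)}\quad F(s_0)\ge\frac{W^2}{16},\qquad\qquad
\text{(B)}\quad\frac1{2s_0^2}-1\ge\frac{\theta^2-1}g.
\end{equation}
If $s>s_0$, then (A) gives $W^2\le16\xi$, and so $t^2=O(\xi)$. If $s\le s_0$, then
(B) gives the other alternative.

\smallskip\noindent{\em Proof of (A).}
Here we write $s$ for $s_0$ and $T\ge1/\sqrt8$ for the corresponding value. Put
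$\gamma=G/W=1+\tau\in[1,2]$. First,
$$\frac sy\le\frac{1+\lambda}{\sqrt2(1+\tau)}=
\frac1{\sqrt2}\Big(1+\frac{\tau^2(1-\tau)}{(1+\tau)(1+\tau^2)}\Big)
\le\frac{15}{14\sqrt2}<0.76.$$
Indeed, $(1+\tau)(1+\tau^2)-14\tau^2(1-\tau)$ equals
$\tau(15\tau^2-16.5\tau+4.6)+(3.5\tau^2-3.6\tau+1)$, and both quadratics have
negative discriminants.

Substituting $1/T-T=4s-2s^2T$ and $s=W(1+y)$ in $F$ gives
$$H:=\frac{F(s)}{2W^2T}=\frac{\gamma(2\sqrt2-G)-2s}{T}-(1+y)^2+s^2-\gamma^2.$$
The numerator is positive, and $1/T\ge1+2s+0.8s^2$ for $s\le1/\sqrt2$. We also
have $2\gamma s(2\sqrt2-G)=4y+3y^2-y^3$. By concavity in $\gamma\in[1,2]$, we
have $\gamma(2\sqrt2-G-\gamma)\ge1.65-1.42y$. Together, these give
$$H\ge0.65+0.58y+2y^2-y^3+0.4s(4y+3y^2-y^3)-2s-3s^2-1.6s^3.$$
For fixed $y\in[0,1]$, the right side is concave in $s\in[0,0.76y]$. At $s=0$ it
is at least $0.65$. At $s=0.76y$ it is at least
$$0.65-0.94y+1.483y^2-0.791y^3-0.304y^4\ge0.65-0.94y+0.38y^2\ge0.09.$$
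Hence $F(s_0)\ge0.18\,W^2/\sqrt8\ge W^2/16$.

\smallskip\noindent{\em Proof of (B).}
Put $S=\sqrt{1+Y^2}\in[1,3/\sqrt8]$, $E=3+2\sqrt2S$ and $\mu=Z/Y\le1$. Then
$\theta^2-1=(1-x^2)/(EY^2)$. Moreover,
$g\ge2\theta Z+(1+\theta^2)Z^2=g_1\mu+g_2\mu^2$, where
$$g_1=2(\sqrt2-S),\qquad g_1+g_2=1-2(S-1)(\sqrt2-S)\ge0.957.$$
The product $Eg_1$ decreases in $S$, so $Eg_1\ge3\sqrt2>4.24$. Also
$E(g_1+g_2)>5.56$. Therefore $Eg\ge4.24(\mu-\mu^2)+5.56\mu^2$, that is,
$$EY^2g\ge4.24YZ+1.32Z^2=2W^2(1.06+1.72\tau^2).$$
Multiply (B) by $2W^2=\nu^2x^2/4$. We see that it suffices to show
\begin{equation}\label{eq: goal}
\frac1{(1+\lambda x)^2}\ge\frac{1-x^2}{1.06+1.72\tau^2}+\frac{\nu^2x^2}4
\qquad(0\le x\le1).
\end{equation}
Let $q=3\tau^2/(2+\tau^2)\in(0,1]$. Then
$$\tau^2=\frac{2q}{3-q},\qquad\nu^2=\frac{8q(3-q)}{(3+q)^2},\qquad
\frac{\lambda^2}q=\frac{2+2\nu}{3+q}\le\frac{3+\nu^2}{3+q}.$$
The convex function $X\mapsto(1+\sqrt X)^{-2}$ lies above its tangent at $X=q^2$,
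so
$$\frac1{(1+\lambda x)^2}\ge\frac{1+2q-\lambda^2x^2/q}{(1+q)^3}.$$
This lower bound and the right side of (\ref{eq: goal}) are affine in $x^2$. So
it is enough to compare them at $x=0$ and $x=1$.

At $x=0$, we have
\begin{align*}
\frac{(1+q)^3}{1+2q}&=1+q+\frac{q^2}2+\frac{q^2}{2(1+2q)}\le1+\frac{7q}6+\frac{q^2}2,\\
1.06+1.72\tau^2&=1.06+\frac{3.44q}{3-q}\ge1.06+1.14q+0.38q^2+0.12q^3.
\end{align*}
The second bound exceeds the first by at least $0.06-0.03q-0.12q^2(1-q)$, which
is positive since $q^2(1-q)\le4/27$.

At $x=1$, multiply by $(3+q)(1+q)^3$ and use the bound on $\lambda^2/q$. It
suffices that $7q+2q^2\ge\nu^2\big(1+(3+q)(1+q)^3/4\big)$, or equivalently,
$$(7+2q)(3+q)^2-(3-q)\big(8+2(3+q)(1+q)^3\big)\ge0.$$
The left side equals $(1-q)(21+35q+2q^2-8q^3-2q^4)$, which is nonnegative on
$[0,1]$. \qed
\end{proof}

\end{document}
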